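# The Worst-Case Memory Exponent for Raising the Probability Margin of a Gaussian Mixture Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability margin of a Gaussian mixture classifier is the posterior probability of the correct label minus that of the wrong one. Suppose that $m$ components give margin above $\rho_0$ on every example. We determine, up to logarithmic factors, how many components are needed in the worst case to give margin above $\rho$ on every example. For fixed $0<\rho_0<\rho<1$, let $t=\lceil \operatorname{artanh}\rho/\operatorname{artanh}\rho_0\rceil$. Taking powers of the class densities uses at most $m^t$ components. We construct examples that require $\Omega((m/\ln m)^t)$ components. Their dimension is at most $m$ against diagonal covariances and at most $m^{t+2}$ against arbitrary covariances. Thus any fixed increase of the margin can nearly square the number of components. The proof rests on a new rescaling theorem for the index gadget, which removes the additive error from the approximation of nonnegative rank-one matrices by juntas. It also gives a query-to-communication lifting theorem for unrestricted postselection, and lower bounds on margin errors for online learners.

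**Keywords:** Probability margin, Gaussian mixture models, online classification, lower bounds, lifting theorems

## 1. Introduction

A nonlinear online classifier usually grows as it learns. The Forgetron (Dekel et al., 2006), the Projectron (Orabona et al., 2008) and their successors (Liao et al., 2024) control this growth by discarding or projecting stored examples. The NOCApm algorithm of Chi et al. (2011) instead stores a labelled mixture of Gaussians with diagonal covariances. It adds a component whenever its margin is too small, and it interprets that margin as a probability.

Two steps separate NOCApm from a guarantee on posterior probabilities. The denominator of the posterior is dropped, and the required margin is reduced geometrically after each margin error. A natural improvement would keep the denominator and hold the required margin fixed. We ask how many components this would cost. Methods that see only the predicted labels, such as sign-rank bounds (Forster, 2002), cannot answer the question, because the small mixture already predicts every label correctly.

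The closest earlier work is in communication complexity. Once the coordinates are divided into two groups, a diagonal Gaussian is a nonnegative rank-one matrix. Chan et al. (2016), Lee et al. (2015), Göös et al. (2016) and Kothari et al. (2017) prove lower bounds for sums of such matrices by approximating them with nonnegative juntas. These approximations have an additive error. A posterior is a ratio whose denominator may be arbitrarily small, so an additive error can change it completely. Accordingly, the lifting theorem for postselection in Göös et al. (2016) charges a protocol for having a small denominator. Göös et al. (2019) treat decision lists of rectangles, which correspond to widely separated weights on factors with values zero and one. The model with arbitrary nonnegative factors and no charge for the denominator is the class UPostBPP of Göös et al. (2018). We know of no earlier lifting theorem for it.

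In this paper we find the exact exponent of the cost. For fixed $0<\rho_0<\rho<1$ and large $m$, the worst-case number of components needed to raise the margin of an $m$-component mixture from $\rho_0$ to $\rho$, on every example, lies between

$$
c\left(\frac{m}{\ln m}\right)^{t}\quad\text{and}\quad m^t,
\qquad t=\left\lceil\frac{\operatorname{artanh}\rho}{\operatorname{artanh}\rho_0}\right\rceil ,
$$

where $c>0$ depends only on $\rho_0$ and $\rho$. The hard examples come from a diagonal mixture and have dimension polynomial in $m$. The competing mixture may have arbitrary weights, means and covariances.

The lower bound is a case of a theorem for every partial Boolean function composed with a large enough index gadget. The main idea is that multiplying all components by a common function preserves their ratios. By convex duality, one such multiplier removes the additive errors of all the components at once.

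Section 2 gives the setting, the examples and the rescaling rule. Section 3 proves the lower bounds on memory and on margin errors. Section 4 presents numerical values and consequences for communication complexity, and Section 5 concludes.

## 2. The Construction

### 2.1. The Problem Setting

A mixture has components $p_k(\mathbf x)=\pi_k\mathcal N(\mathbf x\mid\boldsymbol\mu_k,\boldsymbol\Sigma_k)$, $k=1,\dots,K$, with $\pi_k>0$, positive definite $\boldsymbol\Sigma_k$, and labels $z_k\in\{-1,+1\}$. It is *diagonal* if every $\boldsymbol\Sigma_k$ is diagonal. Write $P_y=\sum_{k:z_k=y}p_k$. The *probability margin* at an example $(\mathbf x,y)$ is

$$
\frac{P_y(\mathbf x)-P_{-y}(\mathbf x)}{P_y(\mathbf x)+P_{-y}(\mathbf x)} .
$$

A *margin error* at level $\rho$ occurs when this quantity is at most $\rho$. In terms of the log-odds $\lambda=\ln\frac{1+\rho}{1-\rho}=2\operatorname{artanh}\rho$, the condition is

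$$
P_y(\mathbf x)\le e^{\lambda}P_{-y}(\mathbf x). \tag{1}
$$

We use $\lambda$ as the level from now on, and we also use (1) as the definition when both sides vanish. A mixture *$\lambda$-separates* a set of examples if it has no margin error on that set.

The upper bound is the usual amplification by repetition. It uses the closure of Gaussians under products, which also underlies the probability product kernel (Jebara et al., 2004).

**Theorem 1 (Product rule)** *Let $0<\lambda_0<\lambda$ and $t=\lceil\lambda/\lambda_0\rceil$. If a mixture with $m$ components $\lambda_0$-separates $S$, then a mixture with at most $m^t$ components $\lambda$-separates $S$. The second mixture is diagonal if the first one is.*

**Proof** On $S$ we have $P_y^t>e^{t\lambda_0}P_{-y}^t\ge e^\lambda P_{-y}^t$. Expanding $P_+^t$ and $P_-^t$ gives at most $m^t$ terms in total. Each term is a positive multiple of a Gaussian density whose inverse covariance is the sum of those of its factors. ■

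### 2.2. The Indexed Examples

Let $\varphi:Z\to\{-1,+1\}$, where $Z\subseteq\{0,1\}^n$ is nonempty. We compose $\varphi$ with the index gadget of Raz and McKenzie (1999). For $u\in[q]^n$ and $v\in\{0,1\}^{n\times q}$, put

$$
\zeta(u,v)=(v_{1,u_1},\dots,v_{n,u_n}).
$$

An *encoding* of $(u,v)$ is a vector $\mathbf x=(\mathbf s,\mathbf w)\in\mathbb R^{nq}\times(\mathbb R^N)^{nq}$ such that

$$
s_{ij}=\mathbf 1[u_i=j],\qquad \|\mathbf w_{ij}\|=v_{ij}\qquad(i\in[n],\ j\in[q]).
$$

The set $S(\varphi,q,N)$ consists of all encodings of pairs with $\zeta(u,v)\in Z$, each labelled by $\varphi(\zeta(u,v))$. Its dimension is $nq(N+1)$.

A *conjunction* of width $|I|$ is a function $\eta\mapsto\mathbf 1[\eta_I=\gamma]$ on $\{0,1\}^n$, where $I\subseteq[n]$ and $\gamma\in\{0,1\}^I$. A *conical $d$-junta* is a nonnegative combination of conjunctions of width at most $d$. Let $\deg_\lambda(\varphi)$ be the least $d$ for which there are conical $d$-juntas $Q_+,Q_-$ with

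$$
Q_{\varphi(\eta)}(\eta)>e^\lambda Q_{-\varphi(\eta)}(\eta)\qquad\text{for all }\eta\in Z. \tag{2}
$$

This is a form of postselected query complexity (Göös et al., 2016; Cade, 2018). It is nondecreasing in $\lambda$ and is at most $n$.

For $I\subseteq[n]$, $\alpha\in[q]^I$ and $\gamma\in\{0,1\}^I$, define

$$
B_{I,\alpha,\gamma}(v)=\mathbf 1[v_{i,\alpha_i}=\gamma_i\text{ for all }i\in I].
$$

There are $(2q+1)^n$ such triples.

**Theorem 2** *Suppose that $Q_+,Q_-$ satisfy (2) and together use conjunctions of widths $d_1,\dots,d_R$. Then $S(\varphi,q,N)$ is $\lambda$-separated by a diagonal mixture with at most $\sum_l q^{d_l}$ components. In particular, $2(2nq+1)^{\deg_\lambda(\varphi)}$ components suffice.*

**Proof** Expand each conjunction as

$$
\mathbf 1[\zeta(u,v)_I=\gamma]=\sum_{\alpha\in[q]^I}\mathbf 1[u_I=\alpha]\,B_{I,\alpha,\gamma}(v). \tag{3}
$$

For one term of this sum, let

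$$
E(\mathbf x)=\sum_{i\in I}\Big(1-s_{i,\alpha_i}^2+\gamma_i+(1-2\gamma_i)\|\mathbf w_{i,\alpha_i}\|^2\Big).
$$

On an encoding of $(u,v)$, this counts the conditions of the term that fail. Hence $e^{-\theta E(\mathbf x)}$ converges to the term as $\theta\to\infty$. These values depend only on $(u,v)$, and there are finitely many pairs. The strict inequalities (2) therefore survive the replacement of every term by $e^{-\theta E}$, for a large enough $\theta$.

Now multiply all terms by $e^{-2\theta\|\mathbf x\|^2}$. This preserves the inequalities and makes each term a positive multiple of a zero-mean diagonal Gaussian. The last claim follows from $\sum_{l\le d}\binom nl(2q)^l\le(2nq+1)^d$. ■

Call a function of $(u,v)$ *split* if it has the form $a(u)b(v)$ with $a,b\ge0$. The freedom in the directions of the $\mathbf w_{ij}$ lets us reduce arbitrary Gaussians to split functions.

**Lemma 3** *Given $K$ Gaussians and $N>Knq$, there are unit vectors $\boldsymbol\xi_{ij}\in\mathbb R^N$ such that all $K$ densities are split on the encodings with $\mathbf w_{ij}=v_{ij}\boldsymbol\xi_{ij}$. For diagonal Gaussians this holds for every $N\ge1$ and all unit vectors.*

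**Proof** The only terms of the $k$-th log-density that involve both $\mathbf s$ and $\mathbf w$ are $-\mathbf s^{\top}\boldsymbol\Gamma_{k,ij}\mathbf w_{ij}$, where $\boldsymbol\Gamma_{k,ij}$ is an $nq\times N$ block of $\boldsymbol\Sigma_k^{-1}$. In the diagonal case these blocks vanish. In general, for each $(i,j)$, the conditions $\boldsymbol\Gamma_{k,ij}\boldsymbol\xi_{ij}=0$ for $k=1,\dots,K$ are $Knq<N$ homogeneous linear equations. They have a solution of unit length. ■

### 2.3. The Rescaling Rule

The next lemma turns a property that can be achieved inside every large set into one that holds for many functions simultaneously. Rescaling a matrix before analysing it is an old idea (Sinkhorn, 1964; Forster, 2002). Here the rescaled functions are made to lie in prescribed cones.

The *density* of a subset $T$ of a finite set $X$ is $|T|/|X|$. We say that $T$ *supports* a function if the function vanishes outside $T$.

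**Lemma 4 (Common rescaling)** *Let $\mathcal C_1,\dots,\mathcal C_M$ be polyhedral cones of nonnegative functions on a finite set $X$. Let $\delta_k\ge0$ satisfy $\sum_k\delta_k<1$, and suppose that every set of density greater than $\delta_k$ supports a nonzero member of $\mathcal C_k$. Then for any functions $a_1,\dots,a_M\ge0$ on $X$, there is a nonzero $r\ge0$ with $ra_k\in\mathcal C_k$ for every $k$.*

**Proof** The cone $\mathcal R_k=\{r\ge0:ra_k\in\mathcal C_k\}$ is polyhedral. Every set $T$ of density greater than $\delta_k$ supports a nonzero member of $\mathcal R_k$. Indeed, if $a_k$ vanishes at a point of $T$, take the indicator of that point. Otherwise take a nonzero member of $\mathcal C_k$ supported by $T$, and divide it by $a_k$ on $T$.

Suppose that $\bigcap_k\mathcal R_k=\{0\}$. Let $\mathcal R_k^*=\{\psi:\langle\psi,r\rangle\ge0\text{ for all }r\in\mathcal R_k\}$ be the dual cones. Their sum is finitely generated, hence closed, and its dual is $\bigcap_k\mathcal R_k=\{0\}$. The sum is therefore all of $\mathbb R^X$. In particular, the constant function $-1$ can be written as

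$$
-1=\psi_1+\dots+\psi_M,\qquad \psi_k\in\mathcal R_k^*.
$$

The sets $\{\psi_k<0\}$ cover $X$, so for some $k$ the set $\{\psi_k<0\}$ has density greater than $\delta_k$. It supports a nonzero $r\in\mathcal R_k$. Then $\langle\psi_k,r\rangle<0$, a contradiction. ■

## 3. Analysis

Throughout this section, $0<\varepsilon\le1$ and

$$
\Lambda=(2q)^{2n},\qquad
\kappa=\frac{256\,n^2\ln\Lambda}{\varepsilon^2}=\frac{512\,n^3\ln(2q)}{\varepsilon^2},\qquad
q\ge2\kappa. \tag{4}
$$

We write $a\approx b$ for $e^{-\varepsilon/4}b\le a\le e^{\varepsilon/4}b$. This relation is preserved by nonnegative combinations. The *fibre* of $\eta\in\{0,1\}^n$ is $F_\eta=\{(u,v):\zeta(u,v)=\eta\}$. We use three kinds of probability distribution.

- A distribution $f$ on $[q]^n$ is *$(I,\alpha)$-spread* if $u_I=\alpha$ with probability one, and $\Pr_f[u_J=\beta]\le\kappa^{-|J|}$ for all $J\subseteq[n]\setminus I$ and $\beta\in[q]^J$.
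- A distribution $g$ on $\{0,1\}^{n\times q}$ is *flat* if it is pointwise at most $\Lambda$ times the uniform distribution.
- A *cell* of type $(I,\alpha,\gamma)$ is a product $f\times g$ in which $f$ is $(I,\alpha)$-spread and $g$ is flat and supported by $\{B_{I,\alpha,\gamma}=1\}$. Its *width* is $|I|$.

Spreadness is the blockwise density of Göös et al. (2016).

### 3.1. Internal Memory

We first show that a cell acts like a conjunction. This is a version of the uniformity lemma of Göös et al. (2017), which we prove with the parameters needed here. We use the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21): under the uniform distribution on a Boolean cube, a polynomial $p$ of degree at most $l$ satisfies $\|p\|_L\le(L-1)^{l/2}\|p\|_2$ for every real $L\ge2$.

**Lemma 5** *If $\sigma$ is a cell of type $(I,\alpha,\gamma)$, then $\sigma(F_\eta)\approx2^{|I|-n}\,\mathbf 1[\eta_I=\gamma]$ for every $\eta$.*

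**Proof** Write $\sigma=f\times g$. Under $\sigma$, we have $\zeta_I=\gamma$ with probability one. For nonempty $J\subseteq[n]\setminus I$,

$$
\mathbb E_\sigma(-1)^{\sum_{i\in J}\zeta_i}=\mathbb E_g\,p_J,
\qquad
p_J(v)=\sum_{\beta\in[q]^J}\Pr_f[u_J=\beta]\,(-1)^{\sum_{i\in J}v_{i,\beta_i}} .
$$

Distinct $\beta$ give distinct characters of degree $|J|$. Thus $\|p_J\|_2^2=\sum_\beta\Pr_f[u_J=\beta]^2\le\kappa^{-|J|}$. With $L=\ln\Lambda\ge2$, flatness and hypercontractivity give

$$
|\mathbb E_g\,p_J|\le\big(\mathbb E_g|p_J|^L\big)^{1/L}\le\Lambda^{1/L}\|p_J\|_L
\le e\,(L/\kappa)^{|J|/2}=e\Big(\frac{\varepsilon}{16n}\Big)^{|J|}.
$$

The sum of these bounds over nonempty $J$ is at most $e(e^{\varepsilon/16}-1)\le\varepsilon/5$. By Fourier inversion, each value of $\zeta_{[n]\setminus I}$ has probability between $(1-\varepsilon/5)2^{|I|-n}$ and $(1+\varepsilon/5)2^{|I|-n}$. Since $\varepsilon\le1$, both factors $1\pm\varepsilon/5$ lie in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$. ■

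The following decomposition has no remainder, and it assumes nothing about the sizes of the functions.

**Theorem 6 (Juntas without additive error)** *Assume (4). Let $0\le d<n$ and $1\le K<\frac12(q/\kappa)^{d+1}$. For any split functions $p_1,\dots,p_K$, there is a cell $\nu$ of width zero such that each pointwise product $\nu p_k$ is a finite nonnegative combination of cells of width at most $d$. Consequently, there are conical $d$-juntas $Q_k$ with*

$$
\sum_{(u,v)\in F_\eta}\nu(u,v)\,p_k(u,v)\approx Q_k(\eta)\qquad\text{for all }k\text{ and }\eta. \tag{5}
$$

**Proof** Write $p_k=a_k(u)b_k(v)$, and set $a_0=b_0=1$.

*Rescaling $u$.* Let $\mathcal S_l$ be the cone generated by all $(I,\alpha)$-spread distributions with $|I|\le l$. For each $(I,\alpha)$ these distributions form a polytope, so $\mathcal S_l$ is polyhedral.

We claim that every $T\subseteq[q]^n$ of density $\delta>(\kappa/q)^{l+1}$ supports a nonzero member of $\mathcal S_l$. The argument is the density restoration of Göös et al. (2016). Draw $u$ uniformly from $T$. Choose an inclusion-maximal $I$ for which some $\alpha$ has $\Pr[u_I=\alpha]\ge\kappa^{-|I|}$. Such an $I$ exists because the empty set qualifies. By maximality, the distribution conditioned on $u_I=\alpha$ is $(I,\alpha)$-spread. Also

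$$
\kappa^{-|I|}\le\Pr[u_I=\alpha]\le q^{-|I|}/\delta .
$$

Thus $\delta\le(\kappa/q)^{|I|}$, which forces $|I|\le l$ and proves the claim.

Since $\kappa/q+K(\kappa/q)^{d+1}<1$, Lemma 4 gives a nonzero $r\ge0$ with

$$
r\in\mathcal S_0,\qquad ra_k\in\mathcal S_d\quad(k=1,\dots,K).
$$

*Rescaling $v$.* The nonnegative multiples of flat distributions form a polyhedral cone. It contains the indicator of every set of density greater than $1/\Lambda$. Consider the functions $b_kB_{I,\alpha,\gamma}$ for $0\le k\le K$ and all triples $(I,\alpha,\gamma)$. As $K+1\le2K<q^n$, their number is

$$
(K+1)(2q+1)^n<q^n(2q+1)^n\le\Lambda .
$$

Lemma 4 gives a nonzero $r'\ge0$ such that every $r'b_kB_{I,\alpha,\gamma}$ is a nonnegative multiple of a flat distribution. The case $k=0$, $I=\emptyset$ covers $r'$ itself.

*Combining the two.* Normalize $r$ and $r'$ to have sum one. A convex combination of spread distributions with $I=\emptyset$ is again spread, so $\nu=r\times r'$ is a cell of width zero. Write $ra_k$ as a finite nonnegative combination of spread distributions with $|I|\le d$. For each $(I,\alpha)$-spread $f$ in this combination,

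$$
f\times(r'b_k)=\sum_{\gamma\in\{0,1\}^I}f\times\big(r'b_kB_{I,\alpha,\gamma}\big),
$$

and each summand is a nonnegative multiple of a cell of type $(I,\alpha,\gamma)$. This decomposes $\nu p_k$. Applying Lemma 5 to each cell gives (5). ■

**Theorem 7 (Lifting)** *Assume (4). Let $d_*=\deg_{\lambda-\varepsilon}(\varphi)\ge1$ and $1\le K<\frac12(q/\kappa)^{d_*}$.*

*(a) For any $K$ labelled split functions, at least a fraction $\frac\varepsilon4(2q)^{-3n}$ of all pairs $(u,v)$ have $\zeta(u,v)\in Z$ and satisfy (1) with $y=\varphi(\zeta(u,v))$.*

*(b) No diagonal mixture with $K$ components $\lambda$-separates $S(\varphi,q,N)$, for any $N\ge1$. If $N>Knq$, then no Gaussian mixture with $K$ components does so.*

**Proof** Apply Theorem 6 with $d=d_*-1$, and put $Q_y=\sum_{k:z_k=y}Q_k$. Since $d<d_*$, there is an $\eta\in Z$ such that, with $y=\varphi(\eta)$,

$$
Q_y(\eta)\le e^{\lambda-\varepsilon}Q_{-y}(\eta).
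$$

Let $A_{\pm}=\sum_{F_\eta}\nu P_{\pm}$. By (5),

$$
A_y\le e^{\lambda-\varepsilon/2}A_{-y}. \tag{6}
$$

Let $G\subseteq F_\eta$ be the set of margin errors in this fibre. We claim that some cell $\sigma$ satisfies

$$
\sigma(F_\eta)>0,\qquad \sigma(G)\ge(1-e^{-\varepsilon/2})\,\sigma(F_\eta). \tag{7}
$$

If $A_{-y}=0$, then $A_y=0$ by (6). Every pair in $F_\eta$ with positive $\nu$-mass is then a margin error, and $\nu(F_\eta)>0$ by Lemma 5. We take $\sigma=\nu$.

Suppose that $A_{-y}>0$. On $F_\eta\setminus G$ we have $P_{-y}<e^{-\lambda}P_y$. These pairs contribute at most $e^{-\lambda}A_y\le e^{-\varepsilon/2}A_{-y}$ to $A_{-y}$. Hence $G$ carries at least a fraction $1-e^{-\varepsilon/2}$ of the mass of $\nu P_{-y}$ on $F_\eta$. Since $\nu P_{-y}$ is a nonnegative combination of cells, one of them satisfies (7).

By (7) and Lemma 5,

$$
\sigma(G)\ge(1-e^{-\varepsilon/2})\,e^{-\varepsilon/4}\,2^{-n}\ge\frac\varepsilon4\,2^{-n}.
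$$

A cell is pointwise at most $q^n\Lambda$ times the uniform distribution on pairs. As $2^nq^n\Lambda=(2q)^{3n}$, part (a) follows. Part (b) follows from (a) and Lemma 3. ■

For a fixed nonconstant $\varphi$, the function $\lambda\mapsto\deg_\lambda(\varphi)$ has at most $n$ jumps. At every other $\lambda>0$ we can choose $\varepsilon$ with $\deg_{\lambda-\varepsilon}(\varphi)=\deg_\lambda(\varphi)$. Theorems 2 and 7 then show that, as $q\to\infty$, the least number of diagonal components is $q^{\deg_\lambda(\varphi)}$ up to a power of $\ln q$. We now choose $\varphi$ so that this exponent matches the product rule.

**Theorem 8 (The product rule has the optimal exponent)** *Fix $0<\lambda_0<\lambda$ and let $t=\lceil\lambda/\lambda_0\rceil$. There is a constant $c>0$ such that, for every sufficiently large $m$, there are example sets $S_1$ and $S_2$ with the following properties.*

*(a) Each set is $\lambda_0$-separated by a diagonal mixture with at most $m$ components.*

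*(b) The set $S_1$ has dimension at most $m$, and every diagonal mixture that $\lambda$-separates it has at least $c(m/\ln m)^t$ components.*

*(c) The set $S_2$ has dimension at most $m^{t+2}$, and every Gaussian mixture that $\lambda$-separates it has at least $c(m/\ln m)^t$ components.*

**Proof** Since $(t-1)\lambda_0<\lambda$, we can fix $\varepsilon\in(0,1]$ such that $\lambda'=\lambda-\varepsilon>(t-1)\lambda_0$. For large $n$, put

$$
h=\left\lfloor\frac{ne^{\lambda_0}}{1+e^{\lambda_0}}\right\rfloor+1 .
$$

Then $n/2<h<n$ and $h/(n-h)>e^{\lambda_0}$, and this ratio tends to $e^{\lambda_0}$ as $n\to\infty$. Let $\varphi$ be $+1$ on strings with $h$ ones and $-1$ on strings with $n-h$ ones. Write $\mathbb E_+$ and $\mathbb E_-$ for the uniform averages over these two sets.

Let $C$ be a conjunction that requires $a$ ones and $b$ zeros, where $a+b\le t-1$. In terms of falling factorials,

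$$
\frac{\mathbb E_+C}{\mathbb E_-C}=\frac{(h)_a\,(n-h)_b}{(n-h)_a\,(h)_b}\longrightarrow e^{(a-b)\lambda_0}\qquad(n\to\infty).
$$

There are finitely many pairs $(a,b)$, so we can fix $n$ such that all these ratios lie in $[e^{-\lambda'},e^{\lambda'}]$. If conical $(t-1)$-juntas $Q_\pm$ satisfied (2) at level $\lambda'$, we would have

$$
\mathbb E_+Q_+>e^{\lambda'}\mathbb E_+Q_-\ge\mathbb E_-Q_->e^{\lambda'}\mathbb E_-Q_+\ge\mathbb E_+Q_+ ,
$$

which is impossible. Hence $\deg_{\lambda-\varepsilon}(\varphi)\ge t$.

The numbers $n$ and $\varepsilon$ depend only on $\lambda_0$ and $\lambda$. Set

$$
q=\lfloor m/(2n)\rfloor,\qquad S_1=S(\varphi,q,1),\qquad S_2=S(\varphi,q,m^{t+1}).
$$

The dimensions are as stated because $nq\le m/2$. Also $\kappa=O(\ln m)$, so (4) holds for large $m$.

The juntas $Q_+=\sum_i\eta_i$ and $Q_-=\sum_i(1-\eta_i)$ satisfy (2) at level $\lambda_0$. They use $2n$ conjunctions of width one, so Theorem 2 gives (a) with $2nq\le m$ components.

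Choose $c>0$ such that $c(m/\ln m)^t\le\frac12(q/\kappa)^t$ for all large $m$. Theorem 7 then gives (b). If $K<\frac12(q/\kappa)^t$, then $Knq<m^{t+1}$, so it also gives (c). ■

### 3.2. Mistake Bounds

An online learner holds a mixture at the start of each round, receives an example, and may then change the mixture in any way. It may be randomized, and its computation and auxiliary storage are unrestricted. We count margin errors at a fixed level $\lambda$.

**Theorem 9** *In the setting of Theorem 8, let $K_*=\lceil c(m/\ln m)^t\rceil$.*

*(a) An adversary that sees the current mixture and chooses examples from $S_2$ can force a margin error in every round in which the mixture has fewer than $K_*$ components. In particular, a learner that starts empty and adds at most one component per round has a margin error in each of the first $K_*$ rounds. Against diagonal learners, $S_1$ suffices.*

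*(b) There are a constant $C=C(\lambda_0,\lambda)$ and a distribution on $S_1$ under which every diagonal mixture with fewer than $K_*$ components has margin error probability at least $m^{-C}$. On independent examples from this distribution, a diagonal learner that adds a component after each margin error and never removes one reaches $K_*$ components within $K_*m^C$ rounds in expectation.*

**Proof** By Theorem 8, a mixture with fewer than $K_*$ components has a margin error at some example, and the adversary presents that example. This proves (a).

For (b), draw $(u,v)$ uniformly subject to $\zeta(u,v)\in Z$, and encode it with $w_{ij}=v_{ij}$. By Lemma 3 and Theorem 7(a), the margin error probability is at least $\frac\varepsilon4(2q)^{-3n}$. For large $m$ this is at least $m^{-C}$ with $C=3n+1$. While the learner has fewer than $K_*$ components, the expected wait for its next new component is therefore at most $m^C$ rounds. ■

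Predicting the labels of these examples is much cheaper. The feature vector $(s_{ij}(2v_{ij}-1))_{i,j}$ has squared norm $n$. Its inner product with the all-ones vector is $y(2h-n)$, where $2h-n\ge1$. The Perceptron on these features thus makes at most $n^2q=O(m)$ classification mistakes (Novikoff, 1962). The larger cost in Theorem 9 is due to the required posterior confidence.

## 4. Examples

### 4.1. Values of the exponent

Table 1 evaluates the exponent of Theorems 1 and 8 for a starting margin of $0.1$. The values are asymptotic in $m$, and we have not optimized the constants.

**Table 1:** Worst-case number of components needed to raise the margin from $\rho_0=0.1$ to $\rho$, up to logarithmic factors.

| Target margin $\rho$ | 0.101 | 0.2 | 0.5 | 0.9 |
|---|---|---|---|---|
| Components | $m^2$ | $m^3$ | $m^6$ | $m^{15}$ |

### 4.2. Communication complexity

Let $K(\varphi,q)$ be the least number of labelled split functions such that $P_y>2P_{-y}$ at every pair with $\zeta(u,v)\in Z$, where $y=\varphi(\zeta(u,v))$. Up to a constant factor, $\log K(\varphi,q)$ is the UPostBPP communication complexity of the composed function (Göös et al., 2018).

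**Corollary 10** *(a) For $q=n^4$, all sufficiently large $n$, and every nonconstant partial function $\varphi$ on $n$ bits,*

$$
\log K(\varphi,q)=\Theta\big(\deg_{\ln2}(\varphi)\log n\big),
$$

*with absolute constants.*

*(b) Assume (4) and $0\le d<n$. Let $H:\{0,1\}^n\to[0,\infty)$, and suppose that the matrix $H(\zeta(u,v))$ has nonnegative rank less than $\frac12(q/\kappa)^{d+1}$. Then some conical $d$-junta $Q$ satisfies $e^{-\varepsilon/2}Q\le H\le e^{\varepsilon/2}Q$ everywhere.*

**Proof** For (a), take $\lambda=\ln2$ and $\varepsilon=\lambda/2$. The expansion (3) gives $K(\varphi,q)\le2(2nq+1)^{\deg_\lambda(\varphi)}$. Squaring $Q_\pm$ shows that $\deg_\lambda(\varphi)\le2\deg_{\lambda/2}(\varphi)$, and $\deg_{\lambda/2}(\varphi)\ge1$ because $\varphi$ is nonconstant. For large $n$ we have $q/\kappa\ge\sqrt n$, so Theorem 7(a) gives the lower bound.

For (b), the case $H=0$ is trivial. Otherwise apply Theorem 6 to the terms of a shortest nonnegative factorization. Summing (5) gives $H(\eta)\nu(F_\eta)\approx\sum_kQ_k(\eta)$, and Lemma 5 gives $\nu(F_\eta)\approx2^{-n}$. Take $Q=2^n\sum_kQ_k$. ■

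Göös et al. (2018) ask whether rank-one matrices are more powerful than rectangles. The upper bound in (a) uses only weighted rectangles. So for unrestricted postselection on these composed functions, the two have the same cost up to a constant factor.

Part (b) preserves the zeros of $H$ and the relative size of arbitrarily small values. It is incomparable with the theorem of Kothari et al. (2017), which gives an exact representation of a positive shift of $H$.

## 5. Conclusion and Discussion

For fixed margins, raising the log-odds margin of an $m$-component mixture from $\lambda_0$ to $\lambda$ costs $m^{\lceil\lambda/\lambda_0\rceil}$ components in the worst case, up to logarithmic factors. No rule for merging, re-estimating or reweighting Gaussians has a smaller exponent than multiplying out the class densities. This limits any version of NOCApm that maintains a fixed posterior margin. It does not contradict the bounds of Chi et al. (2011), which concern an unnormalized score and a shrinking threshold.

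Three questions remain. The upper and lower bounds differ by a factor of order $(\ln m)^t$. The bound against full covariances uses dimension up to $m^{t+2}$, and we do not know the exponent in low dimension. Finally, for independent examples we prove only an inverse-polynomial margin error rate, and only for diagonal mixtures. We do not know whether a constant rate holds.
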